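# How Many Projections Does Directional Pruning Need? Matching Bounds in a Random Flat Valley

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directional pruning sparsifies a trained model using one projection onto the flat subspace of the loss. We determine how much can be gained from $k$ projections, used in any adaptive way. Our model is a quadratic valley with Gaussian weights and an independent, uniformly random flat subspace of dimension $\beta d$. The budget $k$ is fixed as $d\to\infty$. At sparsity $p$ bounded away from zero, the best possible loss is smaller than that of one-shot pruning with optimal retraining by the factor
$$\exp\{-\Theta(\log^2\Lambda)\},\qquad \Lambda=2+\min\{k,|p-\beta|^{-1}\},$$
up to a multiplicative constant. At the critical sparsity $p=\beta$, the optimal loss is therefore $k^{-\Theta(\log k)}$, while one-shot pruning attains only order $1/k$. At any fixed lower sparsity, adapting the mask gains at most a constant factor, however large the budget. The lower bound allows arbitrary computation between projections, and it extends to gradient methods such as gRDA on Gaussian least squares. In the same model, the original directional pruning formula is worse than magnitude pruning without retraining when the sparsity is small.

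## 1 Introduction

Setting the small weights of a network to zero raises its training loss. The usual remedies are to retrain the surviving weights [13], to choose the mask gradually during training [25], or to compensate using curvature [14]. Each remedy pays for information about the loss through gradients or Hessian products.

Chao, Wang, Xing and Cheng [5] proposed a particularly economical use of such information. Let $w\in\mathbb R^d$ be a trained parameter. Let $\mathcal P_0$ be the subspace of flat directions at $w$, and $\Pi_0$ the orthogonal projection onto it. Their *directional pruning* returns
$$\hat w_j=\operatorname{sign}(w_j)\big(|w_j|-\lambda s_j\big)_+,\qquad s_j=\operatorname{sign}(w_j)\,\big(\Pi_0\operatorname{sign}(w)\big)_j. \tag{1}$$
They relate (1) to the small step size limit of generalized regularized dual averaging (gRDA) [4]. A version for groups of weights appears in [17]. These results do not bound the loss at a prescribed sparsity.

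Formula (1) consults the valley exactly once, through $\Pi_0\operatorname{sign}(w)$. We ask how far this approach can be taken: **what is the smallest loss that $k$ projections onto the flat subspace can deliver at sparsity $p$?**

### 1.1 Pruning with $k$ projections

On $\mathbb R^d$ we use the normalized inner product $\langle u,v\rangle=d^{-1}\sum_j u_jv_j$ and its norm $\|\cdot\|$. We write $P_T$ for the projection onto the coordinates in a set $T$, and $P_{\mathcal V}$ for the projection onto a subspace $\mathcal V$. With $\Pi_1=I-\Pi_0$, the loss is the squared distance to the valley $w+\mathcal P_0$:
$$\ell(x)=\|\Pi_1(x-w)\|^2 .$$
One gradient of $\ell$ carries the same information as one projection. The pair $(w,\mathcal P_0)$ is random, with the distribution given in Section 3.

**Definition 1.1 (Projection rules).** A *$k$-projection rule* at sparsity $p$ sees $w$ and a private random seed. It adaptively selects $q_1,\dots,q_k$ and receives $\Pi_0q_1,\dots,\Pi_0q_k$. It returns a mask $T$ of size $\lceil pd\rceil$ and a vector $\hat w$ with $P_T\hat w=0$. All its choices are arbitrary measurable functions of what it has seen. The rule is *one-shot* if it selects $T$ before its first query.

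Let $L_k(p)$ be the infimum of all $\epsilon$ for which some sequence of rules has $\mathbb P\{\ell(\hat w)\le\epsilon\}\to1$ as $d\to\infty$. Define $L_k^{\rm os}(p)$ in the same way for one-shot rules.

Magnitude pruning has $k=0$, and (1) uses one projection. Magnitude pruning followed by $k$ retraining steps is one-shot. Gradual pruning, iterative hard thresholding and methods that regrow weights all adapt the mask.

**Remark 1.2 (Relation to earlier work).** For a fixed mask, retraining is a least squares problem. Query lower bounds for such problems are proved in [23, 3], and sharper ones by Dereziński, Epperly and Meyer [9]. Limiting errors of Krylov methods on Wishart matrices are computed in [8, 21]. Our one-shot formula is an analogue of these results and serves as a baseline. Those bounds do not cover an adaptive mask, which selects among exponentially many least squares problems after seeing the answers.

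Without a query budget, our problem is a form of sparse approximation in a random overcomplete basis. Nakanishi-Ohno et al. [19] study it by the replica method and by simulation. Montanari and Zhou [18] and Huang, Sellke and Sun [15] use stochastic control to characterize the projections of Gaussian data that message passing and stable algorithms can find. Their characterizations impose no prescribed number of iterations. We know of no earlier matching bounds in terms of the budget when the mask is adaptive.

### 1.2 Contributions

Our main result, Theorem 3.1, bounds $L_k(p)$ from above and below in a random valley. The bounds match up to constants in the exponent, uniformly over budgets and over sparsities bounded away from zero.

The main new ingredient is in the lower bound. We show that keeping the mask undecided hides part of a dual certificate from the algorithm. This limits how much the algorithm can gain when it eventually decides. The algorithm of Section 2 attains the bound. Section 4 computes the exact loss of (1) in this model and transfers the lower bound to gRDA on Gaussian least squares.

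## 2 The staged release algorithm

Write $n=\dim\mathcal P_0=\lfloor\beta d\rfloor$. Fix a small $\eta>0$ and set
$$\nu=\log(1/\eta),\qquad R=\lfloor \nu^2/4\rfloor,\qquad D=\lceil40\eta^{-3}\rceil .$$
For a set $T$, let
$$x(T)\in\arg\min\Big\{\|P_Tx\|:\ x\in w+\operatorname{span}\{(\Pi_0P_T)^iw:1\le i\le D\}\Big\}.$$
This point lies in the valley and costs $D$ projections.

Start with the set $T_0$ of the first $n+m_0$ coordinates, where $m_0=\lceil\sqrt\eta\,d\rceil$. Fix disjoint batches $B_1,\dots,B_R\subset T_0$, each of size $\lfloor\eta^{1/4}d\rfloor$. For small $\eta$, their union has at most $\beta d/2$ elements. In round $l=1,\dots,R$, put $j_l=\lfloor m_{l-1}/\nu\rfloor$ and $m_l=m_{l-1}-j_l$, and update
$$T_l=T_{l-1}\setminus J_l,\qquad J_l=\{\text{the $j_l$ indices $j\in B_l$ with largest } |x_j(T_{l-1})|\}. \tag{SR}$$

Lemma B.3 shows that $x(T_R)$ has squared norm at most $e^{-c\nu^2}$ on $T_R$, although $|T_R|\ge n+4\eta d$. The algorithm then selects its final mask inside $T_R$ and spends any remaining projections on retraining. Section B.3 specifies this last phase.

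**Remark 2.1 (Origin of the squared logarithm).** Each round reduces the residual by a constant factor and uses a fraction $1/\nu$ of the excess $m_l$. There is thus room for order $\nu^2$ rounds. The selection step is a form of stagewise orthogonal matching pursuit [10], with a fresh batch in each round as in sparse regression codes [24]. A similar compounding of gains across scales gives the rate $n^{-\Theta(\log n)}$ in the differencing method for number partitioning [16].

## 3 Theoretical analysis

We work under the following assumptions.

- **(A1)** $\mathcal P_0$ is a uniformly random subspace of dimension $n=\lfloor\beta d\rfloor$, where $\beta\in(0,1)$. We write $\alpha=1-\beta$.
- **(A2)** $w\sim N(0,I_d)$ is independent of $\mathcal P_0$.
- **(A3)** $\beta$, $p$ and $k$ are fixed as $d\to\infty$.

Let $W\sim N(0,1)$ and let $\tau_p$ satisfy $\mathbb P(|W|\le\tau_p)=p$. With the convention $1/0=\infty$, define
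$$M(p)=\mathbb E\big[W^2\mathbf 1\{|W|\le\tau_p\}\big],\qquad \kappa=\frac{\alpha p}{\beta(1-p)},$$
$$S_k=\sum_{i=0}^k\kappa^{-i},\qquad \Lambda=2+\min\Big\{k,\frac1{|p-\beta|}\Big\}.$$
Note that $\kappa<1$ exactly when $p<\beta$.

**Theorem 3.1.** *Assume (A1)–(A3) and fix $p_0\in(0,1)$. There are $c,C>0$, depending only on $\beta$ and $p_0$, such that for all $k\ge0$ and $p\in[p_0,1)$,*
$$L_k^{\rm os}(p)=\frac{\alpha M(p)}{S_k}, \tag{2}$$
$$e^{-C\log^2\Lambda}\ \le\ \frac{L_k(p)}{L_k^{\rm os}(p)}\ \le\ Ce^{-c\log^2\Lambda}. \tag{3}$$
*Moreover, put $\underline L_k(p)=e^{-C\log^2\Lambda}L_k^{\rm os}(p)$. If $\epsilon<\underline L_k(p)$, then every sequence of $k$-projection rules has $\mathbb P\{\ell(\hat w)\le\epsilon\}\to0$.*

The proof is in Appendix B. The theorem has three regimes.

| Sparsity | Best one-shot rule | Best rule |
|---|---|---|
| Fixed $p<\beta$, as $k\to\infty$ | $\Theta(\kappa^k)$ | $\Theta(\kappa^k)$ |
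| $p=\beta$, as $k\to\infty$ | $\alpha M(\beta)/(k+1)$ | $\exp\{-\Theta(\log^2k)\}$ |
| $p=\beta+\eta$, infimum over $k$, as $\eta\downarrow0$ | $\eta M(p)/p$ | $\exp\{-\Theta(\log^2(1/\eta))\}$ |

The valley almost surely contains points with $n$ zeros. At $p=\beta$, reaching loss $\epsilon$ takes $\Theta(1/\epsilon)$ projections with a one-shot mask. With an adaptive mask, $\exp\{\Theta(\sqrt{\log(1/\epsilon)})\}$ projections are necessary and sufficient.

**Remark 3.2 (Conditions (A1) and (A2)).** Consider noiseless least squares with a standard Gaussian design $X\in\mathbb R^{(d-n)\times d}$. Let the teacher $w^*$ and the initializer $w_0$ be standard Gaussian, independent of each other and of $X$. Then $\mathcal P_0=\ker X$, and gradient flow converges to $w=\Pi_0w_0+\Pi_1w^*$. Both conditions hold exactly.

**Remark 3.3 (Condition (A3)).** The budget may be arbitrarily large, but it does not grow with $d$. Methods that form the whole Hessian are outside the theorem.

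## 4 Consequences for directional pruning and gRDA

### 4.1 The loss of directional pruning

**Proposition 4.1.** *Assume (A1) and (A2), and fix $\lambda>0$. Let $W,G$ be independent standard normals and put $s=\beta+\sqrt{\alpha\beta}\,G$. As $d\to\infty$, the sparsity and the loss of (1) converge in probability to*
$$p_\lambda=\mathbb P(|W|<\lambda s),\qquad \ell_\lambda=\alpha\,\mathbb E\Big[\big((\lambda s-|W|)_+-p_\lambda\lambda s\big)^2\Big].$$
*Furthermore,*
$$\lim_{\lambda\downarrow0}\frac{\ell_\lambda}{\alpha M(p_\lambda)}=\frac{\mathbb E s_+^3}{(\mathbb E s_+)^3}>1 .$$

Here $\alpha M(p)$ is the loss of magnitude pruning without retraining. At small sparsity, (1) therefore does worse than making no projection at all. The move $-\lambda\Pi_0\operatorname{sign}(w)$ is flat, but clipping the coordinates that cross zero is not. By (2), a single projection can instead multiply the loss of magnitude pruning by $\kappa/(1+\kappa)=O(p)$.

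### 4.2 Gradient methods on least squares

**Proposition 4.2.** *Let $X\in\mathbb R^{(d-n)\times d}$ and $w$ be independent and standard Gaussian, and let $Y=Xw$. Consider a method that may know $w$, but otherwise accesses the data only through $k$ gradients $X_B^\top(X_Bx-Y_B)$. The points $x$ and the minibatches $B$ may be chosen adaptively, and the minibatches may have any size. Assume (A3), let $p\in[p_0,1)$, and let $\epsilon<\underline L_{2k}(p)$. With probability tending to one, the output $\hat w$ has fewer than $pd$ zeros or satisfies*
$$d^{-2}\|X\hat w-Y\|_2^2\ \ge\ (1-\sqrt\alpha)^2\,\epsilon .$$

This applies to $k$ steps of gRDA with any learning rates and any threshold schedule, with or without momentum. Both propositions are proved in Appendix C.

## 5 Discussion and future work

In a random flat valley, no fixed number of projections prunes a positive fraction of the weights at vanishing loss. Choosing the mask gradually gains a bounded factor away from the critical sparsity, and a superpolynomial factor at it.

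We have not determined the constant in front of $\log^2\Lambda$, or what happens when $k$ grows with $d$. Our valley is quadratic and has no preferred coordinate directions. Trained networks can have both curved valleys and preferred coordinates, and the theorem makes no claim about them.

# APPENDIX

Constants $c,C>0$ depend only on $\beta$ and $p_0$, and may change from line to line. "With high probability" means with probability tending to one as $d\to\infty$.

## A Preliminary results

The first lemma is the standard conditioning argument for matrix queries, as used in [3, 9].

Let $\mathcal E_i=\operatorname{span}\{q_j,\Pi_0q_j:j\le i\}$. After $i$ queries the rule knows $\Pi_0$ on this invariant subspace. We may therefore assume that $q_i$ is a unit vector orthogonal to $\mathcal E_{i-1}$. A query with no new component can be replaced by any such vector.

**Lemma A.1.** *Given $w$, the seed and the first $i-1$ answers, $\mathcal P_0\cap\mathcal E_{i-1}^\perp$ is a uniform subspace of $\mathcal E_{i-1}^\perp$ of dimension $n-i+1$. Moreover,*
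$$\Pi_0q_i=\beta_iq_i+\sqrt{\alpha_i\beta_i}\,g_i,\qquad \alpha_i=1-\beta_i,$$
*where $\beta_i\to\beta$ in probability and $g_i$ is a conditionally uniform unit vector orthogonal to $\mathcal E_{i-1}$ and $q_i$. One can construct $\tilde g_i\sim N(0,I_d)$, independent of everything preceding the $i$th answer, with $\|g_i-\tilde g_i\|\to0$ in probability.*

**Proof of Lemma A.1.** Suppose the first claim holds at step $i$. Then $\beta_i=\|\Pi_0q_i\|^2$ has a beta distribution that concentrates at $\beta$. The component of $\Pi_0q_i$ orthogonal to $q_i$ has squared norm $\beta_i-\beta_i^2$. Its direction is uniform, by invariance under rotations fixing $\mathcal E_{i-1}$ and $q_i$.

The plane spanned by $q_i$ and $g_i$ has the orthonormal basis
$$f_i=\sqrt{\beta_i}\,q_i+\sqrt{\alpha_i}\,g_i\in\mathcal P_0,\qquad f_i'=\sqrt{\alpha_i}\,q_i-\sqrt{\beta_i}\,g_i\in\mathcal P_0^\perp .$$
Given the answer, the law of $\mathcal P_0$ remains invariant under rotations fixing $\mathcal E_i$. This proves the first claim at step $i+1$.

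To obtain $\tilde g_i$, rescale $g_i$ to have an independent chi distributed Euclidean length with $d-2i+1$ degrees of freedom. Then add an independent standard Gaussian vector in the remaining $2i-1$ dimensions. ∎

Any vector $z$ determined after $k$ queries can be written as
$$z=\sum_{i\le k}(\xi_if_i+\xi_i'f_i')+\xi_0q_{k+1},$$
with a unit vector $q_{k+1}\perp\mathcal E_k$. Applying the lemma to $q_{k+1}$ gives
$$\|\Pi_1z\|^2=\sum_{i\le k}\xi_i'^2+\alpha_{k+1}\xi_0^2,\qquad \alpha_{k+1}\to\alpha\ \text{ in probability}. \tag{A.1}$$

**Lemma A.2 (Retraining under a fixed constraint).** *Let $\mathcal V$ be a subspace of dimension $pd+O(1)$ and let $b\in\mathcal V$, both chosen independently of $\mathcal P_0$. With $k$ projections one can find $z$ such that*
$$P_{\mathcal V}z=b,\qquad \|\Pi_1z\|^2=\big(\alpha/S_k+o_{\mathbb P}(1)\big)\|b\|^2 .$$
*The same holds inside an ambient space of dimension $d-O(1)$ with a uniform flat subspace of dimension $n-O(1)$.*

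**Proof of Lemma A.2.** We use a bidiagonalization in the manner of [12]. Assume $\|b\|=1$ and take $q_1=b$. After query $i$, write
$$g_i=\sqrt{p_i}\,v_i+\sqrt{1-p_i}\,v_i',$$
with unit vectors $v_i\in\mathcal V$ and $v_i'\in\mathcal V^\perp$. Set $q_{i+1}=\sqrt{1-p_i}\,v_i-\sqrt{p_i}\,v_i'$.

By induction, $\mathcal E_{i-1}+\mathbb Rq_i$ is spanned by $q_1$ and the $v_j,v_j'$ with $j<i$, so it is invariant under $P_{\mathcal V}$. It follows that $q_{i+1}\perp\mathcal E_i$. Lemma A.1 gives $p_i\to p$.

Define numbers $t_i$ by $t_{k+2}=0$ and
$$t_i+\kappa^{-1/2}t_{i+1}=(-\kappa^{-1/2})^{i-1}/S_k,\qquad 1\le i\le k+1 .$$
Multiplying by $(-\kappa^{-1/2})^{i-1}$ and summing gives $t_1=1$. Put
$$z=q_1-\sum_{i=1}^k\frac{t_{i+1}}{\sqrt{p_i}}v_i'=\sum_{i=1}^{k+1}t_iq_i-\sum_{i=1}^k\sqrt{\frac{1-p_i}{p_i}}\,t_{i+1}g_i .$$
Then $P_{\mathcal V}z=b$. By (A.1),
$$\|\Pi_1z\|^2\to\alpha\sum_{i=1}^{k+1}(t_i+\kappa^{-1/2}t_{i+1})^2=\alpha/S_k. \qquad ∎$$

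Let $T$ index the $\lceil pd\rceil$ weights of smallest magnitude. Taking $\mathcal V=\mathbb R^T$, $b=P_Tw$ and $\hat w=w-z$ proves the upper bound in (2).

## B Proof of Theorem 3.1

### B.1 Reduction to scalar random variables

In Sections B.1 and B.2, inner products and norms of scalar random variables are those of $L^2$.

**Lemma B.1.** *Suppose a sequence of $k$-projection rules has $\limsup_d\mathbb P\{\ell(\hat w)\le\epsilon\}>0$. Then there are a filtration $(\mathcal F_i)_{i=0}^k$ and square integrable random variables $\chi,W,Q_1,G_1,\dots,Q_k,G_k,Q_{k+1}$ with the following properties.*

1. *$\chi\in\{0,1\}$ has mean $p$, and $W$ is standard normal and $\mathcal F_0$-measurable. Each $Q_i$ is $\mathcal F_{i-1}$-measurable. Each $G_i$ is standard normal, $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$.*
2. *Every $y\in L^2$ satisfies $\sum_i\langle y,Q_i\rangle^2+\sum_i\langle y,G_i\rangle^2\le\|y\|^2$.*
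3. *Put $F_i=\sqrt\beta Q_i+\sqrt\alpha G_i$ and $F_i'=\sqrt\alpha Q_i-\sqrt\beta G_i$. For some real numbers $\xi_i,\xi_i',\xi_0$,*
$$\chi\Big(W+\sum_{i\le k}(\xi_iF_i+\xi_i'F_i')+\xi_0Q_{k+1}\Big)=0\ \text{ a.s.},\qquad\sum_{i\le k}\xi_i'^2+\alpha\xi_0^2\le\epsilon .$$

*For one-shot rules, $\chi$ can be taken to be $\mathcal F_0$-measurable.*

**Proof of Lemma B.1.** Consider the empirical distribution over $j\le d$ of the rows
$$\big(w_j,\ q_{1j},\ \tilde g_{1j},\ \dots,\ q_{kj},\ \tilde g_{kj},\ q_{k+1,j},\ \mathbf 1\{j\in T\}\big).$$
For bounded continuous $\phi$ and $\psi$, the average
$$\frac1d\sum_j\phi(w_j,q_{1j},\tilde g_{1j},\dots,q_{ij})\big(\psi(\tilde g_{ij})-\mathbb E\psi(W)\big) \tag{B.1}$$
has conditional mean zero and variance $O(1/d)$. Restrict $\phi$ and $\psi$ to the countable family of complex exponentials with rational frequencies.

By a diagonal argument, we can select a subsequence of dimensions, and one outcome in each dimension, along which all of the following hold:

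- $\ell(\hat w)\le\epsilon$, and all the averages (B.1) tend to zero;
- $\beta_i\to\beta$ and $\|g_i-\tilde g_i\|\to0$ for every $i$;
- the empirical law of $w$ tends to $N(0,1)$, and $\|w\|\to1$.

The empirical laws of the rows have bounded second moments. Pass to a weak limit and set $\mathcal F_i=\sigma(W,Q_1,G_1,\dots,G_i,Q_{i+1})$. Then (B.1) gives property 1. For one-shot rules, include the mask indicator among the arguments of $\phi$, and include $\chi$ in every $\mathcal F_i$.

The vectors $q_i,g_i$ are orthonormal. By Fatou's lemma, the map $(s,t)\mapsto\sum s_iQ_i+\sum t_iG_i$ is a contraction from Euclidean space into $L^2$. Its adjoint is also a contraction, which is property 2.

Expand $z=\hat w-w$ as in (A.1). The coefficients $\xi_i'$ and $\xi_0$ are bounded. Suppose $(\xi_1,\dots,\xi_k)$ were unbounded. Dividing the identity $P_T(w+z)=0$ by the length of this vector and using Fatou's lemma would give $\chi\sum_i\bar\xi_iF_i=0$ for a unit vector $\bar\xi$.

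Let $i$ be the last index with $\bar\xi_i\ne0$. Given $\mathcal F_{i-1}$, the sum is a nondegenerate Gaussian, so it is almost surely nonzero. This contradicts $p>0$. Hence all coefficients converge along a further subsequence, and Fatou's lemma gives property 3. ∎

### B.2 The lower bound

We show that the conclusions of Lemma B.1 force $\epsilon\ge\underline L_k(p)$, and $\epsilon\ge\alpha M(p)/S_k$ in the one-shot case.

**Step 1: Information about the mask.** Let $\mathsf H$ be the binary entropy in nats, and define
$$\chi_i=\mathbb E[\chi\mid\mathcal F_i],\qquad u_i=\mathbb E[\chi_i(1-\chi_i)],\qquad h_i=\mathbb E\,\mathsf H(\chi_i),\qquad \delta_i=h_{i-1}-h_i .$$
Both $u_i$ and $h_i$ are nonincreasing, and $h_0\le\log2$. With $v=x(1-x)$ we have $\mathsf H(x)\le Cv\log(e/v)$. Jensen's inequality gives $h_i\le Cu_i\log(e/u_i)$, and hence
$$u_i\ge c\,h_i/\log(e/h_i)\qquad\text{when } h_i>0. \tag{B.2}$$

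As in [22], we control selection bias by mutual information. Let $\mu_i$ and $\Sigma_i$ be the conditional mean and variance of $G_i$ given $(\mathcal F_{i-1},\chi)$. Put $\varphi(x)=x-1-\log x$. A law with mean $\mu$ and variance $\Sigma$ has relative entropy at least $(\mu^2+\varphi(\Sigma))/2$ with respect to $N(0,1)$. Since $G_i$ is independent of $\mathcal F_{i-1}$,
$$\mathbb E\mu_i^2+\mathbb E\varphi(\Sigma_i)\le2I(G_i;\chi\mid\mathcal F_{i-1})\le2\delta_i . \tag{B.3}$$

Set $\pi_i=\mathbb E[\chi\Sigma_i]$. By Jensen's inequality, $p\,\varphi(\pi_i/p)\le2\log2$, so $c\le\pi_i\le1$. The identity $\mathbb E[\mu_i^2+\Sigma_i\mid\mathcal F_{i-1}]=1$ gives
$$\pi_i-p=\mathbb E[(\chi-\chi_{i-1})(\Sigma_i-1)]-\mathbb E[\chi_{i-1}\mu_i^2].$$
We have $|x-1|\le C(\sqrt{\varphi(x)}+\varphi(x))$ and $\|\chi-\chi_{i-1}\|^2=u_{i-1}$. Cauchy–Schwarz and (B.3) therefore yield
$$|\pi_i-p|\le C\big(\sqrt{u_{i-1}\delta_i}+\delta_i\big). \tag{B.4}$$

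**Step 2: A dual certificate.** We construct a variable that is supported on the mask and orthogonal to all the flat directions $F_i$. Put $\rho=\sqrt{\beta/\alpha}$ and $y_0=\chi W$. Define recursively
$$a_i=\langle y_{i-1},Q_i\rangle,\qquad b_i=\langle y_{i-1},G_i\rangle,\qquad t_i=-\frac{\rho a_i+b_i}{\pi_i},$$
$$y_i=y_{i-1}+t_i\,\chi(G_i-\mu_i).$$
The definition of $a_i$ also applies to $i=k+1$. The numbers $a_i,b_i,t_i$ are deterministic.

The variable $\chi(G_i-\mu_i)$ is orthogonal to every square integrable function of $(\mathcal F_{i-1},\chi)$. Its squared norm and its inner product with $G_i$ both equal $\pi_i$. Hence $\|y_i\|^2=\|y_{i-1}\|^2+\pi_it_i^2$, and for $l\ge i$,
$$\langle y_l,Q_i\rangle=a_i,\qquad\langle y_l,G_i\rangle=-\rho a_i,\qquad\langle y_l,W\rangle=\|y_0\|^2 .$$
In particular, $\langle y_k,F_i\rangle=0$ and $\langle y_k,F_i'\rangle=a_i/\sqrt\alpha$.

Write
$$A_s=\sum_{i\le s}a_i^2,\qquad U_s=\|y_s\|^2-A_s/\alpha,\qquad V_s=\big\|y_s-\mathbb E[y_s\mid\mathcal F_s]\big\|^2 .$$
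The quantity $V_s$ measures the part of the certificate that is hidden at time $s$.

Pair the identity in property 3 with $y_k$ and apply Cauchy–Schwarz. This gives
$$\epsilon A_{k+1}\ge\alpha U_0^2,\qquad\text{where } U_0=\mathbb E[\chi W^2]\ge M(p). \tag{B.5}$$
Apply property 2 to $\mathbb E[y_s\mid\mathcal F_s]$ and use $1+\rho^2=1/\alpha$. This gives
$$V_s+a_{s+1}^2\le U_s. \tag{B.6}$$
Finally, $b_i=\langle y_{i-1}-\mathbb E[y_{i-1}\mid\mathcal F_{i-1}],\mu_i\rangle$, so (B.3) implies
$$b_i^2\le2\delta_iV_{i-1}. \tag{B.7}$$

**Step 3: A potential for the gain from adaptivity.** Let
$$\theta=\kappa^{-1}-1=\frac{\beta-p}{\alpha p}.$$
Since $\theta+1/\alpha=\rho^2/p$, we have
$$U_i=U_{i-1}+\theta a_i^2+\zeta_i,\qquad \zeta_i=\frac{(\rho a_i+b_i)^2}{\pi_i}-\frac{\rho^2a_i^2}{p}.$$
By (B.4), (B.6) and (B.7),
$$|\zeta_i|\le C\Big(|a_i|\sqrt{V_{i-1}\delta_i}+a_i^2\sqrt{u_{i-1}\delta_i}+U_{i-1}\delta_i\Big). \tag{B.8}$$

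Put $\omega=\min\{\kappa,1\}$ and $\theta_\pm=\max\{\pm\theta,0\}$, so that $\theta_+\omega^i=\omega^{i-1}-\omega^i$. Define the nondecreasing potential
$$\Psi_s=U_0+\sum_{i\le s}\omega^i|\zeta_i| .$$
Multiply the recursion for $U_i$ by $\omega^i$. When $\theta>0$, use $a_i^2\le U_{i-1}-V_{i-1}$. Summing over $i$ gives
$$\omega^sU_s+\theta_+\sum_{i\le s}\omega^iV_{i-1}+\theta_-A_s\le\Psi_s . \tag{B.9}$$

If $\theta\ge0$, this implies $a_{s+1}^2\le\kappa^{-s}\Psi_k$. If $\theta<0$, it implies $A_{s+1}\le A_s+U_s\le\Psi_k+A_s/\kappa$. In both cases $A_{k+1}\le S_k\Psi_k$. By (B.5),
$$\epsilon\ \ge\ \frac{\alpha M(p)}{S_k}\cdot\frac{\Psi_0}{\Psi_k}. \tag{B.10}$$

For one-shot rules every $\delta_i$ vanishes, so $\Psi_k=\Psi_0$. This completes the proof of (2). For general rules it remains to show that $\log(\Psi_k/\Psi_0)\le C\log^2\Lambda$.

**Step 4: An undecided mask hides part of the certificate.** Let $r\le s$ and $\Delta=h_r-h_s$. We claim that
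$$\Delta\le\frac{u_r}{400}\quad\Longrightarrow\quad V_s\ge\frac{u_r}{16}\sum_{r<i\le s}t_i^2 . \tag{B.11}$$

Let $\tau^2=\sum_{r<i\le s}t_i^2$, and assume $\tau>0$. Write $y_r=\chi Y$ with $Y$ measurable for $\mathcal F_r$, and put $Z=Y+\sum_{r<i\le s}t_iG_i$. By (B.3),
$$\|y_s-\chi Z\|\le\sum_{r<i\le s}|t_i|\,\|\mu_i\|\le\tau\sqrt{2\Delta}.$$
Set $\sigma_i=\sqrt{\chi_i(1-\chi_i)}$. Since $Z$ is $\mathcal F_s$-measurable, the distance from $\chi Z$ to $L^2(\mathcal F_s)$ is $\|Z\sigma_s\|$.

Given $\mathcal F_r$, the variable $Z$ is Gaussian with variance $\tau^2$. The event $E=\{|Z|\ge\tau/2\}$ therefore has conditional probability at least $1/2$. Hence $\|\mathbf 1_E\sigma_r\|^2\ge u_r/2$.

To compare $\sigma_s$ with $\sigma_r$, write $\chi_s=\sin^2\phi$ and $\chi_r=\sin^2\phi'$ with angles in $[0,\pi/2]$. Then
$$(\sigma_s-\sigma_r)^2\le\sin^2(\phi-\phi')\le-2\log\cos(\phi-\phi')\le\mathrm{KL}\big(\mathrm{Ber}(\chi_s)\,\|\,\mathrm{Ber}(\chi_r)\big).$$
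The last step is Jensen's inequality. The right side has expectation $\Delta$, so $\|\sigma_s-\sigma_r\|\le\sqrt\Delta$.

Combining these estimates gives
$$\sqrt{V_s}\ \ge\ \frac\tau2\Big(\sqrt{u_r/2}-\sqrt\Delta\Big)-\tau\sqrt{2\Delta}\ \ge\ \frac{\tau\sqrt{u_r}}4 ,$$
which proves (B.11).

**Step 5: Growth while little information is revealed.** Suppose $u_r>0$ and $\Delta=h_r-h_s\le u_r/400$. Then (B.11) holds on $(r,i]$ for every $i\in[r,s]$. Substituting into (B.9) and summing the telescoping weights gives
$$\Psi_s\ \ge\ \omega^sV_s+\sum_{r<i\le s}(\omega^{i-1}-\omega^i)V_{i-1}\ \ge\ \frac{u_r}{16}\sum_{r<i\le s}\omega^it_i^2 .$$
From $\rho a_i=-\pi_it_i-b_i$ and (B.7), we have $a_i^2\le C(t_i^2+\delta_iU_{i-1})$. Therefore
$$\mathcal A:=\sum_{r<i\le s}\omega^ia_i^2\le C\Psi_s/u_r .$$

Next consider
$$\mathcal D=\sum_{r<i\le s}(\omega^ia_i^2)(\omega^iV_{i-1}).$$
By (B.6) and (B.9), each of the two factors is at most $\Psi_s$. Thus $\mathcal D\le\Psi_s\mathcal A$ and $\mathcal D\le k\Psi_s^2$.

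If $\theta\neq0$, then (B.9) bounds the sum of one of the factors by $\Psi_s/|\theta|$. It is the second factor when $\theta>0$, and the first when $\theta<0$. So $\mathcal D\le\Psi_s^2/|\theta|$. Since $|\theta|\ge|p-\beta|$, these three bounds give
$$\mathcal D\le C\Psi_s^2\min\{1/u_r,\Lambda\}.$$

Summing (B.8) with weights $\omega^i$ and applying Cauchy–Schwarz, we obtain
$$\Psi_s-\Psi_r\le C\big(\sqrt{\Delta\mathcal D}+\sqrt{\Delta u_r\Psi_s\mathcal A}+\Delta\Psi_s\big)\le C_1\Psi_s\sqrt{\Delta\min\{1/u_r,\Lambda\}} . \tag{B.12}$$
For an arbitrary single step, (B.6), (B.8) and (B.9) give
$$\Psi_i\le(1+C\sqrt{\delta_i})\Psi_{i-1}. \tag{B.13}$$

**Step 6: Counting entropy scales.** Fix $c_0=\min\{1/400,\ 1/(4C_1^2)\}$. Divide time into blocks, starting at $r=0$. Given the start $r$ of a block, let $s\le k$ be the last index with $h_r-h_s\le c_0u_r$. End the block at $r'=\min\{s+1,k\}$. If $h_r=0$, the potential never changes again and we stop.

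Apply (B.12) up to time $s$, and (B.13) to the extra step. This yields
$$\log(\Psi_{r'}/\Psi_r)\le C\min\{1,\sqrt{\Lambda h_r}\}.$$
Every block except possibly the last lowers $h$ by more than $c_0u_r$. By (B.2), at most $C(j+1)$ blocks start with $h_r\in(2^{-j-1},2^{-j}]$. Consequently,
$$\log\frac{\Psi_k}{\Psi_0}\le C\sum_{j\ge0}(j+1)\min\big\{1,\sqrt{\Lambda2^{-j}}\big\}\le C\log^2\Lambda .$$
Together with (B.10) and Lemma B.1, this proves the lower bound in (3) and the last assertion of the theorem. ∎

### B.3 The upper bound

Throughout this section, $\eta$ is smaller than a constant depending on $\beta$. We use the following bounds [7] for an $a\times b$ standard Gaussian matrix, the second one for $a\ge b$:
$$\mathbb P\big(\sigma_{\max}>\sqrt a+\sqrt b+t\big)\le e^{-t^2/2},\qquad \mathbb P\big(\sigma_{\min}<\sqrt a-\sqrt b-t\big)\le e^{-t^2/2}. \tag{B.14}$$
Represent $\mathcal P_0$ as the range of a standard Gaussian matrix $\mathbf A\in\mathbb R^{d\times n}$, and let $\mathbf A_T$ consist of its rows in $T$. With high probability, $\|\mathbf A\|_{\rm op}^2\le4d$.

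For $|T|\ge n$, define
$$\mathcal K_T=\mathcal P_0^\perp\cap\mathbb R^T,\qquad z(T)=P_{\mathcal K_T}w .$$
Almost surely $\dim\mathcal K_T=|T|-n$. This space is the kernel of $\Gamma_T=P_T\Pi_0P_T$ acting on $\mathbb R^T$.

The next lemma holds for all masks at once, so it applies to masks chosen adaptively.

**Lemma B.2.** *With high probability, $\|P_Tx(T)-z(T)\|\le e^{-1/\eta}$ for every $T$ with $|T|\ge n+\eta d$.*

**Proof of Lemma B.2.** We first bound the number of small eigenvalues, by extending the density estimate of [11, 6] to several eigenvalues. Let $m=\lceil\eta d\rceil$ and fix $T$ of size $n+m$. The ordered eigenvalues $\lambda_1\le\dots\le\lambda_n$ of $\mathbf A_T^\top\mathbf A_T$ have density [1]
$$Z_{n,m}^{-1}\prod_i\lambda_i^{(m-1)/2}e^{-\lambda_i/2}\prod_{i<j}(\lambda_j-\lambda_i),$$
where
$$Z_{n,m}=2^{n(n+m)/2}\pi^{-n/2}\prod_{j=1}^n\Gamma\Big(\frac j2\Big)\Gamma\Big(\frac{j+m}2\Big).$$

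Fix $r\ge1$ and $t>0$, and put $y=t\eta^2d$. On $\{\lambda_r\le y\}$, bound $\lambda_j-\lambda_i$ by $y$ for $i<j\le r$, and by $\lambda_j$ for $i\le r<j$. Integrating over the first $r$ eigenvalues and the remaining ones separately gives
$$\mathbb P(\lambda_r\le y)\le\frac{Z_{n-r,m+2r}}{Z_{n,m}}\,y^{r(m+r)/2}=e^{o(d)}\left[\frac{(y/2)^{m/2}\,\Gamma(\frac{n+m}2)}{\Gamma(\frac n2)\,\Gamma(\frac m2)^2}\right]^r .$$
We have $\Gamma(\frac{n+m}2)/\Gamma(\frac n2)\le(d/2)^{m/2}$. Stirling's formula then gives
$$\mathbb P(\lambda_r\le t\eta^2d)\le e^{o(d)}(e^2t)^{rm/2}.$$

Use this with $(t,r)=(e^{-3},\lceil2/\eta\rceil)$ and with $(t,r)=(e^{-2-2/\eta},1)$. Both probabilities are at most $e^{-d+o(d)}$, so we may take a union bound over the at most $2^d$ sets $T$. Enlarging $T$ only increases $\mathbf A_T^\top\mathbf A_T$, so the bounds extend to all larger sets.

With high probability,
$$\Gamma_T=\mathbf A_T(\mathbf A^\top\mathbf A)^{-1}\mathbf A_T^\top\succeq\mathbf A_T\mathbf A_T^\top/(4d).$$
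Thus, for all these $T$, the nonzero eigenvalues of $\Gamma_T$ lie in $[e^{-3/\eta},1]$, and at most $2/\eta$ of them lie below $\eta^2/100$.

We remove the exceptional eigenvalues as in [2]. The product of $1-t/\lambda$ over these eigenvalues has modulus at most $e^{6/\eta^2}$ for $t\in[0,1]$. Multiply it by the Chebyshev polynomial of degree $\lceil35\eta^{-3}\rceil$ for the interval $[\eta^2/100,1]$, normalized to equal one at zero. That polynomial has modulus at most $2e^{-7/\eta^2}$ on the interval. The product $\mathsf p$ has degree at most $D$, satisfies $\mathsf p(0)=1$, and has modulus at most $2e^{-1/\eta^2}$ at every nonzero eigenvalue.

By construction, $P_Tx(T)$ is the minimum residual vector [20]. That is, it is the shortest vector of the form $\mathsf q(\Gamma_T)P_Tw$ with $\deg\mathsf q\le D$ and $\mathsf q(0)=1$. All such vectors have the same component $z(T)$ in the kernel. Hence
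$$\|P_Tx(T)-z(T)\|\le2e^{-1/\eta^2}\|w\|\le e^{-1/\eta}$$
with high probability. ∎

**Lemma B.3.** *Running (SR) and computing $x(T_R)$ takes at most $\eta^{-4}$ projections. Moreover $|T_R|\ge n+4\eta d$, and with high probability $\|P_{T_R}x(T_R)\|^2\le e^{-c\nu^2}$.*

**Proof of Lemma B.3.** The number of projections is $(R+1)D\le\eta^{-4}$. Also,
$$m_R\ge m_0(1-1/\nu)^R\ge\eta^{5/6}d\ge4\eta d .$$

Since $R$ does not depend on $d$, it suffices to show progress with high probability in each round. Fix a round $l$ and abbreviate
$$T=T_{l-1},\quad m=m_{l-1},\quad J=J_l,\quad \mathcal K=\mathcal K_T,\quad z=z(T),\quad \hat z=P_Tx(T).$$
Let $I=T_0\setminus(B_1\cup\dots\cup B_{l-1})$ be the set of coordinates not yet inspected.

Let $O$ be an orthogonal map that acts only on the coordinates in $I$. It commutes with $P_{T_0},\dots,P_{T_{l-1}}$ and fixes all earlier batches. By induction over the rounds, replacing $(w,\mathcal P_0)$ by $(Ow,O\mathcal P_0)$ leaves $T_0,\dots,T_{l-1}$ unchanged and replaces $(\hat z,\mathcal K)$ by $(O\hat z,O\mathcal K)$. The law of $(\hat z,\mathcal K)$ is therefore invariant under rotations of $\mathbb R^I$. We now prove three estimates, each valid with high probability.

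*(a) The selected coordinates are large.* The direction of $P_I\hat z$ is that of a standard Gaussian vector in $\mathbb R^I$. The squared Euclidean length of that Gaussian vector is at most $d$ with high probability. Moreover, $\mathbb P(W^2>\nu/4)\ge2\eta^{1/4}$, whereas $j_l/|B_l|\le\eta^{1/4}$. By the law of large numbers, every selected Gaussian coordinate has square exceeding $\nu/4$. Since $j_l\ge m/(2\nu)$,
$$\|P_J\hat z\|^2\ge\frac m{8d}\|P_I\hat z\|^2 .$$

*(b) No vector of $\mathcal K$ concentrates on $J$.* By invariance, $P_I\mathcal K$ can be coupled to lie in the range of a standard Gaussian $|I|\times m$ matrix. By (B.14), its least singular value is at least $c\sqrt d$. There are at most $(ed/j_l)^{j_l}\le e^{2m}$ sets of $j_l$ rows. By (B.14) and a union bound, all the corresponding submatrices have norm at most $5\sqrt m$. Hence
$$\|P_Jv\|^2\le C\frac md\|v\|^2\qquad\text{for all }v\in\mathcal K .$$

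*(c) The uninspected coordinates carry a fixed share of $z$.* Let $B$ be the union of all the batches. Since $|B|\le\beta d/2$, the least singular value of $\mathbf A_B^\top$ is at least $c\sqrt d$. So $\|\Pi_0v\|\ge c\|v\|$ for all $v$ supported on $B$. Apply this to $v=z-P_Iz$, for which $\Pi_0v=-\Pi_0P_Iz$. This gives
$$\|P_Iz\|\ge c\|z\| .$$

Suppose that $\|z\|\ge e^{-1/(2\eta)}$. Since $m/d\ge\eta$, the error in Lemma B.2 is negligible compared with $\sqrt{m/d}\,\|z\|$. Estimates (a) and (c) then give $\|P_Jz\|^2\ge c(m/d)\|z\|^2$.

The vector $z'=z(T_l)$ is the projection of $z$ onto $\mathcal K_{T_l}\subset\mathcal K$, and it vanishes on $J$. Applying (b) to $z-z'$ gives
$$\|z\|^2-\|z'\|^2=\|z-z'\|^2\ge\frac d{Cm}\|P_Jz\|^2\ge c\|z\|^2 .$$
The norms $\|z(T_l)\|$ never increase. Therefore
$$\|z(T_R)\|^2\le\max\{(1-c)^R\|w\|^2,\ e^{-1/\eta}\}.$$
One more application of Lemma B.2 finishes the proof. ∎

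**Proof of the upper bound in (3).** Let $K=\Lambda-2$. If $K$ is bounded by a constant, the claim follows from $L_k\le L_k^{\rm os}$. Otherwise run (SR) with $\eta=K^{-1/4}$. This uses $k_0\le K\le k$ projections, and we have $p\le\beta+\eta$. Write $x=x(T_R)$, and let $\mathcal E$ be the span of all queries and answers so far. We work on the event of Lemma B.3.

To retrain at the rate of Lemma A.2, we first replace the residual by a vector nearly orthogonal to $\mathcal E$. Let $T^+$ consist of the $\lceil pd\rceil+\lceil\eta d\rceil$ indices in $T_R$ with smallest $|x_j|$. At least $\eta d$ indices of $T_R$ are left out, and $\|P_{T_R}x\|\le1$. So $x_j^2\le1/\eta$ on $T^+$.

Choose the final mask $T$ uniformly among the subsets of $T^+$ of size $\lceil pd\rceil$, and put
$$u=P_Tx-\frac{|T|}{|T^+\setminus T|}P_{T^+\setminus T}\,x .$$
Then $P_Tu=P_Tx$ and $\|u\|^2\le\eta^{-2}e^{-c\nu^2}$.

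For a unit vector $v\in\mathcal E$, the quantity $\langle u,v\rangle$ has mean zero over the choice of $T$. By the variance formula for sampling without replacement, its variance is at most
$$C\eta^{-2}d^{-2}\sum_{j\in T^+}x_j^2v_j^2=O(1/d).$$
Since $\dim\mathcal E\le2k_0$, it follows that $\|P_{\mathcal E}u\|\to0$ in probability.

By Lemma A.1, the flat subspace inside $\mathcal E^\perp$ is conditionally uniform. Apply Lemma A.2 in $\mathcal E^\perp$, with $\mathcal V=P_{\mathcal E^\perp}\mathbb R^T$, $b=P_{\mathcal V}u$ and the remaining $k-k_0$ projections. The resulting $z\in\mathcal E^\perp$ satisfies $z-P_{\mathcal E^\perp}u\perp\mathcal V$, which means that $P_Tz=P_TP_{\mathcal E^\perp}u$.

Return $\hat w=x-z-P_{\mathcal E}u$. It vanishes on $T$. Since $x$ lies in the valley,
$$\ell(\hat w)\le\frac{\alpha\,\eta^{-2}e^{-c\nu^2}}{S_{k-k_0}}+o_{\mathbb P}(1).$$

Finally, $S_k\le S_{k_0}S_{k-k_0}$. Since $|\theta|k_0\le1/(\alpha p_0)$, we also have $S_{k_0}\le(k_0+1)e^{|\theta|k_0}\le CK$. Using $M(p)\ge M(p_0)$ and $\nu=\frac14\log K$, we conclude that
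$$\frac{L_k(p)}{L_k^{\rm os}(p)}\le CK^{3/2}e^{-c\log^2K}.$$
Adjusting the constants gives the upper bound in (3). ∎

## C Proofs for Section 4

**Proof of Proposition 4.1.** Apply Lemma A.1 with $q_1=\operatorname{sign}(w)$. The empirical law of $(|w_j|,\ q_{1j}g_{1j},\ s_j)$ converges in probability to the law of $(|W|,G,s)$, together with its second moments. This gives the limiting sparsity.

From (1),
$$\hat w-w=-\lambda\Pi_0q_1+z,\qquad z_j=q_{1j}(\lambda s_j-|w_j|)_+ .$$
Hence $\ell(\hat w)=\|\Pi_1z\|^2$. Put $Z=(\lambda s-|W|)_+$. Then $\langle z,q_1\rangle\to a=\mathbb EZ$. By Gaussian integration by parts,
$$\langle z,g_1\rangle\to b=\mathbb E[ZG]=\lambda\sqrt{\alpha\beta}\,p_\lambda .$$
By (A.1), the loss converges to
$$(\sqrt\alpha\,a-\sqrt\beta\,b)^2+\alpha(\mathbb EZ^2-a^2-b^2)=\alpha\big(\mathbb EZ^2-2\beta\lambda p_\lambda a+(\beta-\alpha)\beta\lambda^2p_\lambda^2\big).$$
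This equals $\alpha\,\mathbb E(Z-p_\lambda\lambda s)^2$, because $\mathbb Es^2=\beta$ and $\mathbb E[Zs]=\beta a+\alpha\beta\lambda p_\lambda$.

Let $f_0=\sqrt{2/\pi}$ be the density of $|W|$ at zero. As $\lambda\downarrow0$, dominated convergence gives
$$p_\lambda\sim f_0\lambda\,\mathbb Es_+,\qquad\mathbb EZ^2\sim\tfrac13f_0\lambda^3\,\mathbb Es_+^3,\qquad M(p_\lambda)\sim\frac{p_\lambda^3}{3f_0^2}.$$
The term $p_\lambda\lambda s$ has $L^2$ norm $O(\lambda^2)$, which is negligible compared with that of $Z$. This gives the limit of the ratio. It exceeds one by strict Jensen's inequality. ∎

**Proof of Proposition 4.2.** Write $X=ZU^\top$ with $Z=(XX^\top)^{1/2}$, and let $\mathcal P_0=\ker X$. The matrices $Z$ and $U$ are independent. Given $\mathcal P_0$, the matrix $U$ is a uniformly random Euclidean isometry from $\mathbb R^{d-n}$ onto $\mathcal P_0^\perp$. A minibatch gradient equals
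$$UZP_BZU^\top(x-w).$$

A projection rule can simulate these gradients with the correct joint law. It samples $Z$ privately and samples $U$ only as needed. At each stage $U$ is known on a subspace, and the rest of it is a uniform isometry between the orthogonal complements.

- To evaluate $U^\top v$, compute $\Pi_1v$ with one projection. Assign the direction of its new component to a uniformly random new direction of $\mathbb R^{d-n}$.
- To evaluate $U\xi$, assign the direction of the new component of $\xi$ to a uniformly random new direction of $\mathcal P_0^\perp$. One projection of a fresh Gaussian vector provides such a direction.

Thus $k$ gradients cost at most $2k$ projections. If the output has too few zeros, let the simulating rule return zero instead. For $\epsilon<\epsilon'<\underline L_{2k}(p)$, Theorem 3.1 shows that the rule has loss above $\epsilon'$ with high probability.

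By (B.14), the least singular value of $Z$ is at least $(1-\sqrt\alpha-o_{\mathbb P}(1))\sqrt d$. Hence
$$d^{-2}\|X(\hat w-w)\|_2^2\ge\big((1-\sqrt\alpha)^2-o_{\mathbb P}(1)\big)\,\ell(\hat w),$$
which proves the claim. ∎
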